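# DiffEM Can Collapse from a Warm Start: Sharp Error Floors for Expectation-Maximization with Learned Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffEM learns a distribution from corrupted samples by running Expectation-Maximization (EM) with a learned posterior. Its known guarantee is polynomial in the score-matching error $\varepsilon$, provided that every iterate covers the truth. We show that EM can destroy this coverage by itself. For any small fixed $\eta$, we construct a four-point problem with identifiability constant $\kappa$, initialized within a factor $1\pm\eta$ of the truth, on which one error of size $e^{-\Omega(\kappa)}$ sends DiffEM to total variation distance at least $1-4\eta$. When the training loss is minimized exactly, sampling noise does the same for sample sizes from $\mathrm{poly}(\kappa)$ to $e^{\Omega(\kappa)}$. We then determine the worst-case squared Hellinger error of the best iterate in observation space. It is $(2+o(1))D/\log(1/\varepsilon)$ for a fixed initial KL divergence $D$, and remains $\Theta(1/\log(1/\varepsilon))$ from a warm start. If the initial density ratio is bounded, replaying the initial prior improves this to $\Theta(\sqrt\varepsilon)$.

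## 1 Introduction

Generative models must often be trained on data that has been masked, blurred or otherwise corrupted. DiffEM (Hosseintabar et al., 2025, cited below as [H]) alternates between reconstructing the data with a conditional diffusion model and retraining that model on the reconstructions. With perfect training this is the classical EM iteration, which converges at rate $1/K$ in observation space, and linearly under identifiability.

The difficulty is that training is accurate only on average over the current reconstructions. A region to which the current iterate gives little weight can be lost at almost no cost, however much weight the truth gives it.

Recent analyses avoid this difficulty by assumption. They measure the training error under the unknown clean distribution ([H]; Modi et al., 2025), or they require every iterate to cover that distribution [H]. This leaves open whether a good initialization and accurate training are enough.

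In this work, we show that they are enough only if the training is exponentially accurate. While EM slowly corrects a small imbalance between two heavy modes, it can suppress a third, correctly initialized mode at a geometric rate. Exact EM eventually restores that mode, but an exponentially small error removes it permanently. We complement this example with matching upper bounds. The table gives the worst-case squared Hellinger error of the best iterate in observation space, when every M-step has error at most $\varepsilon$.

| Method | Initial prior | Error floor as $\varepsilon\to0$ |
|---|---|---|
| DiffEM | KL divergence $D$ from the truth | $(2+o(1))D/\log(1/\varepsilon)$ |
| DiffEM | within a factor $1\pm\eta$ of the truth | $\Theta_\eta(1/\log(1/\varepsilon))$ |
| DiffEM with replay | at least $1/B$ times the truth, $B\ge2$ | $\Theta(\sqrt{B\varepsilon})$ |

We also prove lower bounds of order $1/\log^2(1/\varepsilon)$ for every bounded, nonzero linear corruption with Gaussian noise. For a noiseless block mask, the error floor persists up to a sample size doubly exponential in the number of pixels.

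### 1.1 Preliminaries

**Problem setup.** An *instance* consists of a data distribution $P^\star$ on $\mathcal X$, a likelihood $Q(\cdot|x)$ on $\mathcal Y$, and an initial prior $\pi^{(0)}$. We identify measures with their densities. Let $Q\mu$ be the law of the observation when $X\sim\mu$, and set
$$p=QP^\star,\qquad D=\mathrm{KL}(P^\star\|\pi^{(0)}).$$
The instance is *$\eta$-warm* if $(1-\eta)P^\star\le\pi^{(0)}\le(1+\eta)P^\star$. Throughout, $\eta\in(0,1/8]$ is fixed. The constants $c,C>0$ may change from line to line. They depend only on $\eta$ and, in Section 4.1, on the corruption model.

**Divergences.** We write $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$. The *observation error* of a prior is
$$\mathcal E(\mu)=H^2(p,Q\mu).$$
Lower bounds on $\mathcal E$ also apply to $\mathrm{KL}(p\|Q\mu)$, the loss used in [H].

**Identifiability.** Following [H, Assumption 1], an instance is *$(\kappa,R)$-identifiable*, with $\kappa\ge1$, if $\mathrm{KL}(P^\star\|\mu)\le\kappa\,\mathrm{KL}(p\|Q\mu)$ whenever $\mathrm{KL}(P^\star\|\mu)\le R$.

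### 1.2 Related work

**EM with inexact updates.** The KL potential argument for exact EM goes back to Csiszár and Tusnády (1984); see also Aubin-Frankowski et al. (2022). Balakrishnan et al. (2017) and Mallik (2026) control errors when the EM map contracts on a ball. The closest guarantees to ours are those of [H], reviewed in Section 2.1, and of Modi et al. (2025). The latter prove KL contraction for a related scheme under Lipschitz and conditioning assumptions, with errors measured along the interpolant of the true distribution.

**Loss of modes.** It is well known that stochastic EM (Celeux and Diebolt, 1985) can empty a mixture component. Recursive training is also known to lose diversity and rare events (Alemohammad et al., 2023; Shumailov et al., 2024). In our main example, fresh observations arrive in every round, and the lost mode is far from rare: it makes up order $N/\log N$ of the first $N$ training samples.

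**Mixing with a fixed prior.** The replay update is not ours. Lu et al. (2025) use the same mixture to regularize restoration with a few clean samples. It is related to defensive sampling (Hesterberg, 1995) and fixed share (Herbster and Warmuth, 1998). Our contribution is its sharp dependence on the training error. Our analysis without replay smooths the likelihood ratio by mixing in the truth, a standard device in likelihood theory (van de Geer, 2000).

## 2 Expectation-Maximization with Learned Posteriors

Let $P_\mu(\cdot|y)$ be the posterior under the prior $\mu$, with the convention $P_\mu(\cdot|y)=\mu$ if $Q\mu(y)=0$. The EM map is $T\mu=\mathbb E_{Y\sim p}P_\mu(\cdot|Y)$. When $p\ll Q\mu$,
$$T\mu=\mu\,g_\mu,\qquad g_\mu(x)=\int Q(y|x)\frac{p(y)}{Q\mu(y)}\,dy .$$

In a *run* of DiffEM, the $k$th M-step returns a conditional model $q^{(k+1)}$ that approximates $P_{\pi^{(k)}}$. The E-step then produces $\pi^{(k+1)}=\mathbb E_{Y\sim p}\,q^{(k+1)}(\cdot|Y)$. For a model $q$ trained on a prior $\pi$, define
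$$\varepsilon_{\sf SM}=\mathbb E_{Y\sim p}\mathrm{KL}\big(q(\cdot|Y)\,\|\,P_\pi(\cdot|Y)\big),\qquad \varepsilon_{\sf tr}=\mathbb E_{Y\sim Q\pi}\mathrm{KL}\big(P_\pi(\cdot|Y)\,\|\,q(\cdot|Y)\big),$$
$$\varepsilon_{\sf H}=\int\min\{p(y),Q\pi(y)\}\,H^2\big(q(\cdot|y),P_\pi(\cdot|y)\big)\,dy\ \le\ \min\{\varepsilon_{\sf SM},\varepsilon_{\sf tr}\}.$$
The first is the score-matching error of [H]. The second is measured on the training distribution. A superscript $(k)$ refers to the $k$th M-step.

We call a run *sample DiffEM* if $q^{(k+1)}=P_{\mu_k}$, where $\mu_k$ is the empirical law of $N$ independent draws from $\pi^{(k)}$. This is the fresh-sample algorithm of [H, Section 3], with the loss minimized over all score functions and with exact sampling.

For finite $\mathcal X$, sample DiffEM satisfies
$$\mathbb E\,\chi^2(\mu_k\|\pi^{(k)})\le\frac{|\mathcal X|-1}{N},\qquad \mathbb E\,\varepsilon^{(k)}_{\sf H}\le\frac{4|\mathcal X|}{N}.\tag{1}$$
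The first bound is the multinomial variance formula. For the second, the joint laws of $(X,Y)$ under $\pi^{(k)}$ and $\mu_k$ are at Hellinger distance $H(\pi^{(k)},\mu_k)$. Replacing the marginal $Q\mu_k$ by $Q\pi^{(k)}$ costs at most as much again, so $\varepsilon_{\sf H}^{(k)}\le4H^2(\pi^{(k)},\mu_k)$.

### 2.1 Prior approach: coverage along the trajectory

Propositions 2 and 4 of [H] give the following. Suppose that for all $k$,
$$\varepsilon^{(k)}_{\sf SM}\le\varepsilon\quad\text{and}\quad \mathbb E_{Y\sim p}\,\chi^2\big(P_{P^\star}(\cdot|Y)\,\|\,q^{(k+1)}(\cdot|Y)\big)\le B-1.\tag{2}$$
Then
$$\min_{k\le K}\mathrm{KL}(p\|Q\pi^{(k)})\le\frac{D}{K+1}+2\sqrt{B\varepsilon}.\tag{3}$$
Their Proposition 3 adds linear convergence under identifiability, and their appendix uses it to argue that model collapse remains controlled. The $\chi^2$ condition in (2) concerns every model that the algorithm will produce.

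### 2.2 Our approach: coverage at initialization only

**A four-point channel.** Let $m=\eta^2/32$ and $\theta=m/2$, and let $\delta$ be small. Take $\mathcal X=\{0,1,2,3\}$ and $\mathcal Y=\{1,2,3,\perp\}$. The table gives $Q(y|x)$, and $\perp$ receives the remaining probability.

| | $y=1$ | $y=2$ | $y=3$ |
|---|---|---|---|
| $x=0$ | $\delta+1/8$ | $\delta+1/8$ | $\delta+1/8$ |
| $x=1$ | $2\delta$ | $\delta$ | $\delta$ |
| $x=2$ | $\delta$ | $(1+\theta)\delta$ | $\delta$ |
| $x=3$ | $\delta$ | $\delta$ | $\delta$ |

Set
$$P^\star=(8m\delta,\ \eta,\ \eta,\ 1-2\eta-8m\delta),\qquad \pi^{(0)}=P^\star+(0,\eta^2,0,-\eta^2).\tag{4}$$

Atom 1 starts slightly too heavy. The heavy atoms $1,2,3$ almost always emit $\perp$, so EM needs order $1/\delta$ rounds to correct it. Meanwhile output 1 is overpredicted, and atom 0, which emits it often, loses a constant fraction of its weight in each round. Its weight falls to $e^{-c/\delta}$. If it is then lost, EM explains the missing copies of output 2 by moving the weight of atom 3 to atom 2.

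**DiffEM with replay.** To prevent this, fix $\alpha>0$ and train the $k$th model on
$$\bar\pi^{(k)}=\frac{\pi^{(k)}+\alpha\pi^{(0)}}{1+\alpha}$$
instead of $\pi^{(k)}$. The errors of the $k$th M-step are then defined relative to $\bar\pi^{(k)}$. The only extra requirement is sampling from the initial model.

## 3 Error Floor and Convergence

**Collapse from a warm start.** Our first result, proved in Appendix A.1, concerns the instance (4).

**Theorem 1 (Collapse).** *For every sufficiently large $\kappa$, there is an $\eta$-warm, $(\kappa,2)$-identifiable instance with $|\mathcal X|=|\mathcal Y|=4$ on which*
$$\mathcal E(\pi^{(k)})\ge c/\kappa\quad\text{for all }k\ge0,\tag{5}$$
$$\mathrm{TV}(P^\star,\pi^{(k)})\ge1-4\eta\quad\text{for all }k\ge C\kappa,\tag{6}$$
*in each of the following cases.*

*(a) For some run in which one M-step has $\varepsilon_{\sf SM}\le e^{-c\kappa}$ and all the others are exact.*

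*(b) For some run in which every model is pointwise within a factor 2 of the exact posterior and has $\varepsilon_{\sf SM},\varepsilon_{\sf tr}\le e^{-c\kappa}$.*

*(c) For sample DiffEM with any $\kappa^C\le N\le e^{c\kappa}$, with probability tending to 1 as $\kappa\to\infty$, and with (6) restricted to $k\le N$. In this case $\mathbb E\,\varepsilon^{(k)}_{\sf SM}\le6/N$ for every $k$.*

Exact EM converges linearly on this instance, by [H, Proposition 3]. However, it passes through a prior that gives atom 0 weight at most $e^{-c\kappa}$. By data processing, the $\chi^2$ term in (2) then reaches $e^{c\kappa}$.

Theorem 1 is therefore consistent with [H]. It shows that their coverage condition cannot be replaced by a warm start and identifiability. Choosing $\kappa$ of order $\log(1/\varepsilon)$ or $\log N$ gives error floors $c/\log(1/\varepsilon)$ and $c/\log N$. Early stopping does not help, because (5) holds for all $k$.

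**The exact error floor.** The logarithmic rate is attained with no coverage condition. The proof is in Appendix A.2.

**Theorem 2 (Error floor).** *Suppose that $\varepsilon^{(k)}_{\sf H}\le\varepsilon$ for $k\le K$. Then for every $\tau\in(0,1/e)$,*
$$\min_{k\le K}\mathcal E(\pi^{(k)})\le\frac{D}{K+1}+\frac{2D}{\log(1/\tau)-1}+2\tau+2e\sqrt{\varepsilon/\tau}.\tag{7}$$
*Moreover, fix $D>0$, and take suprema over all instances with initial divergence $D$ and all runs with $\sup_k\varepsilon_{\sf SM}^{(k)}\le\varepsilon$. As $\varepsilon\to0$,*
$$\sup\ \inf_k\mathcal E(\pi^{(k)})=\frac{(2+o(1))D}{\log(1/\varepsilon)},\qquad \sup\ \inf_k\mathrm{KL}(p\|Q\pi^{(k)})=D.\tag{8}$$

Since $\varepsilon_{\sf H}\le\varepsilon_{\sf tr}$, the bound (7) needs accuracy only on the training distribution.

For sample DiffEM with $|\mathcal X|$ and $D$ bounded, take $\varepsilon=N^{-1/2}$, $\tau=N^{-1/4}$ and $K=\lceil\log N\rceil$. By (1) and Markov's inequality, the best iterate has error $O(1/\log N)$ with probability $1-o(1)$. This matches Theorem 1(c).

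The second identity in (8) says that $D$ and $\varepsilon$ alone guarantee no progress in KL. With a bounded initial density ratio, we obtain a KL bound within a factor $O(\log\log(1/\varepsilon))$ of Theorem 1 (Appendix A.3).

**Proposition 3 (Convergence in KL).** *Fix $B$. Suppose that $P^\star\le B\pi^{(0)}$ and $\varepsilon^{(k)}_{\sf SM}\le\varepsilon$ for all $k$. Let $\Lambda=\log(1/\varepsilon)$ and $K=\lfloor\Lambda/(10\log\Lambda)\rfloor$. Then, uniformly over instances and runs as $\varepsilon\to0$,*
$$\mathrm{KL}(p\|Q\pi^{(K)})\le\frac{\log B+o(1)}{K+1}.$$

**Stronger convergence with replay.** Replay recovers the bound (3) from coverage at initialization alone (Appendix A.4).

**Theorem 4 (Replay).** *Suppose that $P^\star\le B\pi^{(0)}$, and let $\varepsilon>0$.*

*(a) If $\varepsilon^{(k)}_{\sf SM}\le\varepsilon$ for all $k$ and $\alpha=\sqrt{B\varepsilon}$, then*
$$\frac1{K+1}\sum_{k=0}^K\mathrm{KL}(p\|Q\bar\pi^{(k)})\le\frac D{K+1}+2\sqrt{B\varepsilon}.$$
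*If the instance is also $(\kappa,R)$-identifiable with $R\ge\max\{D,2\kappa\sqrt{B\varepsilon}\}$, then*
$$\mathrm{KL}(P^\star\|\bar\pi^{(K)})\le e^{-K/\kappa}D+2\kappa\sqrt{B\varepsilon}.$$

*(b) If $\mathbb E\,\varepsilon^{(k)}_{\sf H}\le\varepsilon$ for all $k$ and $\alpha=e\sqrt{B\varepsilon}$, then*
$$\frac1{K+1}\sum_{k=0}^K\mathbb E\,\mathcal E(\bar\pi^{(k)})\le\frac D{K+1}+2e\sqrt{B\varepsilon}.$$

On the instance of Theorem 1, inequality (10) below gives $H^2(P^\star,\mu)\le\kappa\,\mathcal E(\mu)$. With replay, the average iterate of sample DiffEM therefore has expected squared Hellinger distance $O(\kappa/K+\kappa/\sqrt N)$ from $P^\star$. So $O(\kappa^2)$ samples per round suffice for any fixed accuracy, whereas the original algorithm collapses with $e^{c\kappa}$.

The square-root rate is optimal in the following sense (Appendix A.5).

**Proposition 5 (Optimality of replay).** *Let $B\ge2$ and $\varepsilon\in(0,1)$. Suppose that each M-step may return any model with $\varepsilon_{\sf SM}\le\varepsilon$.*

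*(a) Every scheme that trains on and outputs mixtures of $\pi^{(0)},\pi^{(1)},\dots$ has worst-case observation error at least $c\min\{1,\sqrt{B\varepsilon}\}$ over instances with $P^\star\le B\pi^{(0)}$.*

*(b) Every scheme that chooses its training priors and its output freely, but sees the data only through the laws $\pi^{(1)},\pi^{(2)},\dots$, has worst-case expected observation error at least $c\sqrt\varepsilon$ over instances with $P^\star\le2\pi^{(0)}$.*

## 4 Standard Corruption Models

The same mechanism occurs in the linear corruption model of [H], where $Y=(AX+\sigma_YZ,A)$ with $A\sim P_A$ and $Z$ standard Gaussian. The proofs are in Appendix B.

### 4.1 Linear corruption with Gaussian noise

**Theorem 6.** *Fix $\sigma_Y>0$ and a law $P_A$ with bounded support and $P_A(A\ne0)>0$. For every large $N$, there is an $\eta$-warm instance, supported on three points of the unit ball, on which sample DiffEM satisfies*
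$$\inf_k\mathcal E(\pi^{(k)})\ge c/\log^2N$$
*with probability $1-o(1)$. Likewise, for every small $\varepsilon$, there is such an instance on which a single error $\varepsilon_{\sf SM}\le\varepsilon$ can cause $\inf_k\mathcal E(\pi^{(k)})\ge c/\log^2(1/\varepsilon)$.*

This covers denoising, and the masking and blurring likelihoods of the main CIFAR-10 experiments in [H].

### 4.2 Noiseless masking

Divide a binary image with $d$ pixels into blocks of four, and keep one uniformly random pixel from each block. This mask deletes 75% of the pixels.

**Theorem 7.** *For every large $d$ divisible by 4, there is an $\eta$-warm instance for this mask with the following property. For any $2^{Cd}\le N\le\exp(c\,2^{d/4})$, sample DiffEM satisfies $\inf_k\mathcal E(\pi^{(k)})\ge c\,2^{-d/2}$ with probability $1-o(1)$ as $d\to\infty$.*

With replay, the expected error of the average iterate is $O(1/K+\sqrt{2^d/N})$, by (1) and Theorem 4(b).

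**Scope.** Our hard instances depend on $\varepsilon$ or $N$, as is usual for worst-case bounds. The lower bounds concern the exact loss minimizer and what an accuracy guarantee can imply. They do not show that a particular regularized network collapses. For the likelihoods of this section, we leave open the correct exponent of the logarithm, which lies between 1 and 2.

## A Proofs from Section 3

### A.1 Proof of Theorem 1

We first reduce the lower bounds to properties of exact EM.

**Lemma 8 (Stability).** *If $\mathcal X$ is finite and $Q\mu,Q\nu>0$ $p$-almost everywhere, then*
$$H^2(T\mu,T\nu)\le\sum_x\sqrt{g_\mu(x)g_\nu(x)}\,\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2.$$

*Proof.* For unit vectors $u,u'$ and $s,t\ge0$, we have $\|su-tu'\|^2\ge st\|u-u'\|^2$. Taking $u,u'$ to be the square roots of the two posteriors gives
$$\sqrt{Q\mu(y)Q\nu(y)}\ H^2\big(P_\mu(\cdot|y),P_\nu(\cdot|y)\big)\le\sum_xQ(y|x)\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2.$$
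Multiply by $p/\sqrt{Q\mu\,Q\nu}$ and integrate. Use convexity of $H^2$ on the left and Cauchy–Schwarz on the right. ∎

Consider a family of instances indexed by $v\to0$, with finite $\mathcal X=\mathcal H\sqcup\mathcal L$ (heavy and light points). Let $\phi$ be the average of $Q(\cdot|x)$ over $x\in\mathcal H$. Let $\nu_k=T^k\pi^{(0)}$, let $K_0=\lfloor c_0/v\rfloor$ for a constant $c_0>0$, and let $c\sqrt v\le\gamma<1$. We call the family a *trap* if:

- **(T1)** For $k\le K_0$, we have $g_{\nu_k}\le1-\gamma$ on $\mathcal L$, and we have $g_{\nu_k}\le1+Cv$ and $\nu_k\ge c/|\mathcal H|$ on $\mathcal H$.
- **(T2)** $\mathcal E(\mu)\ge cv$ whenever $\mu\in\{\nu_0,\dots,\nu_{K_0}\}$ or $\mu(\mathcal L)=0$.
- **(T3)** Both $|\mathcal X|$ and $M=\max_x\int Q(y|x)^3\phi(y)^{-2}dy$ are at most $v^{-C}$.

**Lemma 9 (Loss of the light points).** *In a trap with $v$ small enough, $\nu_{K_0}(\mathcal L)\le e^{-\gamma K_0}$, and the following hold.*

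*(a) Consider the run that is exact except that $q^{(K_0+1)}$ is the posterior of $\nu_{K_0}(\cdot\mid\mathcal H)$. It has $\varepsilon_{\sf SM}^{(K_0)}\le e^{-c\gamma/v}$ and $\inf_k\mathcal E(\pi^{(k)})\ge cv$.*

*(b) Let $v^{-C'}\le N\le e^{\gamma K_0/4}$, for a large constant $C'$. With probability $1-o(1)$, sample DiffEM has $H(\mu_{K_0},\nu_{K_0})\le v$, has $\mu_k(\mathcal L)=0$ for all $k\ge K_0$, and has $\inf_k\mathcal E(\pi^{(k)})\ge cv$.*

*Proof.* The first claim follows from (T1). Also, neither $T$ nor sampling enlarges the support of a prior.

(a) Write $\nu=\nu_{K_0}$. The returned model is $P_\nu(\cdot|y)$ conditioned on $\mathcal H$. Since $Q(\nu1_{\mathcal H})\ge c\phi$, Hölder's inequality gives
$$\varepsilon_{\sf SM}=\int p\log\Big(1+\frac{Q(\nu1_{\mathcal L})}{Q(\nu1_{\mathcal H})}\Big)\le CM\,\nu(\mathcal L)\le e^{-\gamma K_0/2}.$$
The last step uses (T3) and $\gamma K_0\ge c/\sqrt v$. Every iterate of this run is covered by (T2).

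(b) Let $\zeta=v^{C''}$ for a large constant $C''$. Suppose that $k\le K_0$ and $H(\mu,\nu_k)\le\zeta$. Then $\|\mu-\nu_k\|_1\le2\zeta$, so $\mu\ge c/|\mathcal H|$ on $\mathcal H$ and $Q\mu\ge c\phi$. By Hölder's inequality,
$$|g_\mu(x)-g_{\nu_k}(x)|\le C\int\frac{Q(y|x)\,p\,|Q\mu-Q\nu_k|}{\phi^2}\le CM\zeta\le v.$$
Hence (T1) and Lemma 8 give
$$T\mu(\mathcal L)\le(1-\gamma/2)\mu(\mathcal L),\qquad H(T\mu,\nu_{k+1})\le(1+Cv)H(\mu,\nu_k).\tag{9}$$

Let $E_k$ be the event that $H(\mu_j,\nu_j)\le\zeta$ for all $j\le k$. By (1) and Markov's inequality, $\sum_{k\le K_0}H(\mu_k,\pi^{(k)})\le\zeta^2$ except with probability at most $(K_0+1)\zeta^{-2}\sqrt{|\mathcal X|/N}=o(1)$. When this holds, (9), the triangle inequality and induction give
$$H(\mu_k,\nu_k)\le(1+Cv)^{K_0}\zeta^2\le\zeta\qquad(k\le K_0).$$
Thus $\mathbb P(E_{K_0})=1-o(1)$.

The conditional mean of $\mu_{k+1}$ is $T\mu_k$. By (9), for $k<K_0$,
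$$\mathbb E[\mu_{k+1}(\mathcal L)1_{E_{k+1}}]\le(1-\gamma/2)\,\mathbb E[\mu_k(\mathcal L)1_{E_k}].$$
Since $N\mu_{K_0}(\mathcal L)$ is an integer,
$$\mathbb P\big(E_{K_0},\ \mu_{K_0}(\mathcal L)>0\big)\le Ne^{-\gamma K_0/2}\le1/N.$$

Suppose that $E_{K_0}$ holds and $\mu_{K_0}(\mathcal L)=0$. For $k\le K_0$, (9) gives $H(\pi^{(k)},\nu_k)\le2\zeta$. For $k>K_0$, we have $\pi^{(k)}(\mathcal L)=0$. Now (T2), data processing and the triangle inequality finish the proof. ∎

We now analyze (4) for small $\delta$.

**Step 1: the EM map.** For a prior $\mu$, put $z=\mu(0)/(8\delta)$. Then
$$Q\mu(1)=\delta(1+\mu(1)+z),\qquad Q\mu(2)=\delta(1+\theta\mu(2)+z),\qquad Q\mu(3)=\delta(1+z).$$
The truth has $z=m$. Let $r_y=p(y)/Q\mu(y)$. For every prior, $r_y\le2$ for all four outputs, so $g_\mu\le2$. If $z\le1$, then $r_\perp=1+O(\delta)$ and $g_\mu(x)=1+O(\delta)$ for $x=1,2,3$. Moreover,
$$g_\mu(1)-g_\mu(3)=\delta(r_1-r_\perp),\qquad g_\mu(2)-g_\mu(3)=\theta\delta(r_2-r_\perp),$$
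$$g_\mu(0)-g_\mu(3)=\tfrac18\textstyle\sum_{y=1}^3(r_y-r_\perp).$$

**Step 2: identifiability.** Let $\Gamma=|z-m|+|\mu(1)-\eta|+|\mu(2)-\eta|$ and $\Delta=\max_{y\in\{1,2,3\}}|Q\mu(y)-p(y)|$. The formulas for $Q\mu$ form a triangular system, so $\Delta\ge c\delta\Gamma$. Since $p(y)\le2\delta$ for $y=1,2,3$,
$$\mathcal E(\mu)\ge\frac{\Delta^2}{8\delta+2\Delta}\ge c\delta\min\{\Gamma^2,1\}.$$
If $\Gamma\le m/2$, then $\mu\ge P^\star/2$, and so $\mathrm{KL}(P^\star\|\mu)\le2\sum_x(P^\star(x)-\mu(x))^2/P^\star(x)\le C\Gamma^2$. If $\Gamma>m/2$, then $\mathcal E(\mu)\ge c\delta$. Hence there is a constant $C_1$ such that, with $\kappa=C_1/\delta$,
$$\min\{\mathrm{KL}(P^\star\|\mu),2\}\le\kappa\,\mathcal E(\mu)\quad\text{for every }\mu.\tag{10}$$
The instance is therefore $(\kappa,2)$-identifiable. It is $\eta$-warm by (4).

**Step 3: the instance is a trap.** Suppose that $z\le m$ and $\mu(1)\ge\eta+\eta^2/2=\eta+16m$. Then
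$$r_1\le\frac{1+\eta+m}{1+\eta+16m}\le1-12m,\qquad r_2\le1+2m,\qquad r_3\le1+m.$$
Thus $g_\mu(0)\le1-9m/8+O(\delta)\le1-m$, and $z$ decreases under $T$.

Each heavy weight moves by $O(\delta)$ per step. For small $c_0$, induction shows that all three stay within $\eta^2/2$ of their initial values up to time $K_0=\lfloor c_0/\delta\rfloor$. This proves (T1) with $\mathcal L=\{0\}$, $v=\delta$ and $\gamma=m$.

Every prior in (T2) has $\Gamma\ge m$, so Step 2 proves (T2). Condition (T3) holds because $\phi\ge\delta$. Lemma 9 now proves (5) in cases (a) and (c).

The chain rule for KL and the bound $p\le2Q\mu$ show that the model $P_\mu$, trained on the prior $\pi$, has
$$\varepsilon_{\sf SM}\le2\,\mathrm{KL}(\mu\|\pi),\qquad \varepsilon_{\sf tr}\le\mathrm{KL}(\pi\|\mu).\tag{11}$$
With (1), this gives $\mathbb E\,\varepsilon^{(k)}_{\sf SM}\le6/N$ in case (c).

For case (b), run exact EM up to time $K_0$. For $k\ge K_0$, return $P_{\mu_k}$, where $\mu_k$ is obtained from $\pi^{(k)}$ by halving the weight of atom 0 and renormalizing. This changes the posterior by at most a factor 2.

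While $z\le1$, we have $\mu_k(0)\le\frac23\pi^{(k)}(0)$ and $g_{\mu_k}(0)\le\frac{11}8+O(\delta)\le\frac32$. By induction, $\pi^{(k)}(0)\le e^{-mK_0}$ for all $k\ge K_0$. Both $\chi^2$ divergences between $\mu_k$ and $\pi^{(k)}$ are at most $\pi^{(k)}(0)$, so (11) gives the required errors. Every iterate has $\Gamma\ge m/2$, which proves (5).

**Step 4: collapse.** In each of the three cases, let $\mu_k$ be the prior whose posterior is $q^{(k+1)}$, so that $\pi^{(k+1)}=T\mu_k$. Then $\|\mu_{K_0}-\nu_{K_0}\|_1=o(1)$, and for $k\ge K_0$,
$$\mu_k(0)\le\delta^2,\qquad\|\mu_{k+1}-T\mu_k\|_1\le\delta^2.$$
In case (c), Hoeffding's inequality gives the second bound for all $k\le N$, except with probability at most $8(N+1)e^{-N\delta^4/8}$. This is $o(1)$ when $N\ge\delta^{-8}$.

Whenever $\mu(0)\le\delta^2$, we have
$$r_2\ge\frac{1+m}{1+m/2+\delta}\ge1+\frac m3,\qquad\text{and hence}\qquad g_\mu(2)-g_\mu(3)\ge c\delta.$$
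If also $\mu(1)\in[1/3,1/2]$, then $r_1\le0.9$, so $g_\mu(1)\le g_\mu(3)-c\delta$. Since $\sum_x\mu(x)g_\mu(x)=1$, it follows that
$$g_\mu(1)-1=\sum_x\mu(x)\big(g_\mu(1)-g_\mu(x)\big)\le-c\delta.$$
The weight $\mu_k(1)$ starts below $1/3$, moves by $O(\delta)$ per step, and decreases while in $[1/3,1/2]$. It therefore stays below $1/2$, and $\mu_k(2)+\mu_k(3)\ge1/3$.

Let $\rho_k=\mu_k(2)/(\mu_k(2)+\mu_k(3))$. The preceding bounds give
$$\rho_{k+1}\ge\rho_k+c\delta\rho_k(1-\rho_k)-C\delta^2,\qquad\rho_{K_0}\ge\eta/2.$$
So $\rho_k$ gains at least $c\delta$ per step while it lies in $[\eta/2,1-\eta/4]$, and it never loses more than $C\delta^2$ in one step. After $C/\delta$ steps it remains above $1-\eta/2$.

From then on, $\pi^{(k+1)}(3)\le2\mu_k(3)\le\eta$. Since $P^\star(3)\ge1-3\eta$, this proves (6). ∎

### A.2 Proof of Theorem 2

Truncating the likelihood ratio discards the observations on which the model was poorly trained.

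**Lemma 10 (Truncated step).** *Let $q$ be trained on $\pi$, and let $\pi^+=\mathbb E_{Y\sim p}\,q(\cdot|Y)$. Put $u=\min\{p/Q\pi,e^2\}$ and $a(x)=\pi(x)\int Q(y|x)u(y)\,dy$.*

*(i) There is a measure $b\le\pi^+$ with $H^2(a,b)\le e^2\varepsilon_{\sf H}$.*

*(ii) Every measure $p'\le p$ of mass $1-\beta$ satisfies $\int p'\log u\ge\mathcal E(\pi)-2\beta$.*

*Proof.* Let $\omega=\min\{p,e^2Q\pi\}$, so that $a=\int\omega(y)P_\pi(\cdot|y)\,dy$. Take $b=\int\omega(y)q(\cdot|y)\,dy$. Part (i) follows from convexity and homogeneity of $H^2$, since $\omega\le e^2\min\{p,Q\pi\}$.

For (ii), note that $\log u\ge2-2\sqrt{Q\pi/p}$. Therefore
$$\int p'\log u\ge2(1-\beta)-2\int\sqrt{p\,Q\pi}=\mathcal E(\pi)-2\beta.\qquad∎$$

**Upper bound.** For a finite measure $\pi$, define
$$\Phi(\pi)=\mathbb E_{P^\star}\log\frac{(1+\tau)P^\star}{\pi+\tau P^\star}.$$
If $\pi$ is a probability measure, then $\Phi(\pi)=\mathrm{KL}(P^\star\|\pi_\tau)\ge0$, where $\pi_\tau=(\pi+\tau P^\star)/(1+\tau)$. By convexity, $\Phi(\pi^{(0)})\le D$.

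Consider one step, in the notation of Lemma 10. Let $w=\pi/(\pi+\tau P^\star)$ and $\beta=\mathbb E_{P^\star}[1-w]$. Jensen's inequality and Lemma 10(ii), with $p'=Q(wP^\star)$, give
$$\Phi(\pi)-\Phi(a)=\mathbb E_{P^\star}\log\int Q(y|X)\big(w(X)u(y)+1-w(X)\big)dy\ \ge\int p'\log u\ \ge\ \mathcal E(\pi)-2\beta.$$
Next, $\sqrt{a+\tau P^\star}\le\sqrt{b+\tau P^\star}+|\sqrt a-\sqrt b|$. By Lemma 10(i) and Cauchy–Schwarz,
$$\Phi(\pi^+)-\Phi(a)\le\mathbb E_{P^\star}\log\frac{a+\tau P^\star}{b+\tau P^\star}\le2\,\mathbb E_{P^\star}\frac{|\sqrt a-\sqrt b|}{\sqrt{\tau P^\star}}\le2e\sqrt{\varepsilon/\tau}.$$

It remains to bound $\beta$. Let $f=P^\star/\pi_\tau$, which is at most $L=1+1/\tau$. The function
$$\frac{t\log t-t+1}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$
is decreasing in $t$. Since $1-w=f/L$,
$$\beta=\frac{1+\mathbb E_{\pi_\tau}(f-1)^2}{L}\le\frac1L+\frac{(L-1)^2\,\Phi(\pi)}{L(L\log L-L+1)}\le\tau+\frac{\Phi(\pi)}{\log(1/\tau)-1}.$$
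Combining the three bounds,
$$\Phi(\pi^+)\le\Phi(\pi)-\mathcal E(\pi)+\frac{2\Phi(\pi)}{\log(1/\tau)-1}+2\tau+2e\sqrt{\varepsilon/\tau}.$$

If (7) failed, then by induction $\Phi(\pi^{(k)})$ would stay at most $D$ and fall by more than $D/(K+1)$ at each step $k\le K$. This would give $\Phi(\pi^{(K+1)})<0$, a contradiction.

Taking $\tau=\varepsilon\log^4(1/\varepsilon)$ and $K\to\infty$ gives the first upper bound in (8). The second is data processing at $k=0$.

**Lower bound.** Let $\mathcal X=\mathcal Y=\{1,2,3\}$. Atoms 1 and 2 emit their own labels. Atom 3 emits 2 with a small probability $\lambda$, and emits 3 otherwise. Put $t=\lambda\varepsilon/2$ and $\beta=D/\log(1/t)$, which is less than 1 for small $t$. Let
$$P^\star=(1-\beta,\ \beta,\ 0),\qquad\pi^{(0)}=(1-\beta,\ \beta t,\ \beta(1-t)).$$
The initial divergence is exactly $D$.

Let the first M-step return the posterior conditioned on $X\ne2$. Its error is $\beta\log\big(1+\frac t{\lambda(1-t)}\big)\le\varepsilon$. With exact steps afterwards, $\pi^{(k)}=(1-\beta,0,\beta)$ for all $k\ge1$.

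For every $k\ge0$, we have $Q\pi^{(k)}(1)=1-\beta$ and $Q\pi^{(k)}(2)\le2\lambda\beta$. Hence
$$\mathcal E(\pi^{(k)})\ge2\beta\big(1-\sqrt{2\lambda}\big),\qquad\mathrm{KL}(p\|Q\pi^{(k)})\ge\beta\log\frac1{2\lambda}.$$
For the first identity in (8), take $\lambda=1/\log(1/\varepsilon)$. For the second, let $\lambda\to0$ with $\varepsilon$ fixed. ∎

### A.3 Proof of Proposition 3

Write $\pi_k=\pi^{(k)}$ and $p_k=Q\pi_k$. We first localize the monotonicity argument of [H, Lemma 1]. By Jensen's inequality,
$$\log\frac{p_k(y)}{p_{k+1}(y)}\le\mathrm{KL}\big(q^{(k+1)}(\cdot|y)\|P_{\pi_k}(\cdot|y)\big)+\mathbb E_{q^{(k+1)}(\cdot|y)}\log\frac{\pi_k}{\pi_{k+1}}.$$
Let $p''\le p$ have mass $\beta$, and let $\nu=\int p''(y)q^{(k+1)}(\cdot|y)dy$. Then $\nu\le\pi_{k+1}$ and $\nu$ has mass $\beta$, so
$$\int p''\log\frac{p_k}{p_{k+1}}\le\varepsilon+\int\nu\log\frac{\pi_k}{\nu}\le\varepsilon+\beta\log\frac1\beta.\tag{12}$$
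With $p''=p$, this shows that $\mathrm{KL}(p\|p_k)$ is finite and grows by at most $\varepsilon$ per step.

Let $t=\Lambda^{-4}$. Let $G$ be the set of points at which $g_{\pi_k}\ge t$ and $\pi_{k+1}\ge T\pi_k/4$ for all $k\le K$. For small $\varepsilon$ we have $(t/4)^{K+1}/B\ge\sqrt\varepsilon$. Hence $\pi_k\ge\sqrt\varepsilon P^\star$ on $G$ for all $k\le K+1$.

We now bound $\beta=P^\star(G^c)$. Jensen's inequality gives $\mathbb E_{P^\star}[1/g_{\pi_k}]\le\mathbb E_p[p_k/p]\le1$, so $P^\star(g_{\pi_k}<t)\le t$. If a point first fails at step $k$, and only through the second condition, then at that point
$$\big(\sqrt{T\pi_k}-\sqrt{\pi_{k+1}}\big)^2\ge T\pi_k/4\ge\sqrt\varepsilon P^\star/4.$$
Since $H^2(T\pi_k,\pi_{k+1})\le\varepsilon$, such points have $P^\star$-mass at most $4\sqrt\varepsilon$. Thus $\beta\le(K+1)(t+4\sqrt\varepsilon)\le\Lambda^{-3}$.

Split $p=p'+p''$ with $p'=Q(1_GP^\star)$. Jensen's inequality and telescoping give
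$$\sum_{k\le K}\int p'\log\frac p{p_k}\le\int_GP^\star\log\frac{\pi_{K+1}}{\pi_0}+\sum_{k\le K}\int_GP^\star\log\frac{T\pi_k}{\pi_{k+1}}.$$
The first term is at most $\log B+\beta$. Each summand in the second term is at most $2\varepsilon^{1/4}$, by $\log s\le2(\sqrt s-1)$, the lower bound on $\pi_{k+1}$, and Cauchy–Schwarz. By (12), for $k\le K$,
$$\int p''\log\frac p{p_k}\le\beta\log B+K\Big(\varepsilon+\beta\log\frac1\beta\Big).$$
Adding these bounds gives $\sum_{k\le K}\mathrm{KL}(p\|p_k)\le\log B+o(1)$. The claim follows because $\mathrm{KL}(p\|p_K)\le\mathrm{KL}(p\|p_k)+K\varepsilon$ for every $k\le K$. ∎

### A.4 Proof of Theorem 4

Let $D_k=\mathrm{KL}(P^\star\|\bar\pi^{(k)})$. It is finite because $\bar\pi^{(k)}$ dominates a multiple of $P^\star$. Cauchy–Schwarz gives, for $a,b\ge0$ and $s>0$,
$$a\le(b+s)\Big(1+\frac{(\sqrt a-\sqrt b)^2}{s}\Big).$$
Apply this pointwise with $s=\alpha\pi^{(0)}$, for measures $a$ and $b\le\pi^{(k+1)}$. Using $P^\star\le B\pi^{(0)}$ and $\log(1+t)\le t$,
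$$\mathbb E_{P^\star}\log\frac{a}{\bar\pi^{(k+1)}}\le\alpha+\frac B\alpha H^2(a,b).$$
It follows that
$$D_{k+1}\le D_k-\mathbb E_{P^\star}\log\frac a{\bar\pi^{(k)}}+\alpha+\frac B\alpha H^2(a,b).\tag{13}$$

(a) Take $a=T\bar\pi^{(k)}$ and $b=\pi^{(k+1)}$, so that $H^2(a,b)\le\varepsilon$. By Jensen's inequality, the expectation in (13) is at least $\mathrm{KL}(p\|Q\bar\pi^{(k)})$. Thus
$$D_{k+1}\le D_k-\mathrm{KL}(p\|Q\bar\pi^{(k)})+2\sqrt{B\varepsilon}.$$
Summing proves the first claim. Under identifiability, $D_k\le R$ implies $D_{k+1}\le(1-1/\kappa)D_k+2\sqrt{B\varepsilon}\le R$. Iterating proves the second.

(b) Take $a$ and $b$ from Lemma 10. By Jensen's inequality and part (ii) with $p'=p$, the expectation in (13) is at least $\mathcal E(\bar\pi^{(k)})$. By part (i), $H^2(a,b)\le e^2\varepsilon_{\sf H}^{(k)}$. Sum over $k$ and take expectations. ∎

### A.5 Proof of Proposition 5

Let $\mathcal X=\{0,1\}$, $\mathcal Y=\{\pm1\}$ and $Q(y|x)=(1+sxy)/2$, with $s\le1/4$. Let $P^\star$ be the point mass at $x^\star$. For a prior with $\mu(1)=t\in(0,1)$,
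$$P_\mu(1|y)=\frac{t(1+sy)}{1+tsy},\qquad \Delta:=T\mu(1)-t=\frac{t(1-t)s^2(x^\star-t)}{1-t^2s^2}.$$
We have $P_\mu(1|y)\ge3t/5$, $P_\mu(0|y)\ge4(1-t)/5$ and $|\Delta|\le\frac{16}{15}t(1-t)s^2$. So $q(1|y)=P_\mu(1|y)-\Delta$ is a valid conditional model, and its E-step returns exactly $\mu$. Its error is
$$\varepsilon_{\sf SM}\le\max_y\frac{\Delta^2}{P_\mu(0|y)P_\mu(1|y)}\le3ts^4.$$
For $t\in\{0,1\}$, the exact posterior already returns $\mu$.

(a) Take $x^\star=1$, $\pi^{(0)}(1)=1/B$ and $s=\min\{1/4,(B\varepsilon/3)^{1/4}\}$. Every iterate equals $\pi^{(0)}$, and $\mathcal E(\pi^{(0)})\ge\mathrm{TV}(p,Q\pi^{(0)})^2\ge s^2/16$.

(b) Take $\pi^{(0)}$ uniform and $s=\min\{1/4,(\varepsilon/3)^{1/4}\}$. Every E-step returns its training prior, so the law of the scheme's output does not depend on $x^\star$. The two possible observation laws are at total variation distance $s/2$. For one of them, the expected error is therefore at least $s^2/16$. ∎

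## B Proofs from Section 4

**Lemma 11 (Three-point traps).** *Consider channels on $\{0,+,-\}$, indexed by $h\to0$, with $Q(\cdot|\pm)=\phi\,(1\pm s)$ and $Q(\cdot|0)=\phi\,(1+\ell)$. With norms and expectations taken under $\phi$, suppose that*
$$\|s\|_4\le Ch,\qquad\|\ell\|_4\le C_1,\qquad\mathbb E[s\ell]\ge c_1h,$$
*and that the Gram matrix of $(s/h,\ell)$ has smallest eigenvalue at least $c$. Then some $\eta$-warm choice of $P^\star$ and $\pi^{(0)}$ is a trap, with $\mathcal L=\{0\}$, $v=h^2$ and $\gamma=ch$.*

*Proof.* Describe a prior by $t=\mu(0)$ and $a=\mu(+)-\mu(-)$, so that $Q\mu=\phi\,(1+as+t\ell)$. Let $m=c_1\eta/(8C_1^2)$. Take $(t,a)=(mh,0)$ for $P^\star$ and $(t,a)=(mh,\eta/2)$ for $\pi^{(0)}$. This instance is $\eta$-warm for small $h$. Put
$$\Delta=(p-Q\mu)/\phi=(mh-t)\ell-as.$$

Suppose that $t\le mh$ and $\eta/4\le a\le1/2$. Since $|s|\le1$ and $\ell\ge-1$, we have $1+as+t\ell\ge1/4$. In the identity
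$$\frac p{Q\mu}=1+\Delta-\frac{\Delta\,(as+t\ell)}{1+as+t\ell},$$
the last term therefore has $L^2$ norm $O(h^2)$. Using $\mathbb Es=\mathbb E\ell=0$, we get $g_\mu(\pm)=1+O(h^2)$ and
$$g_\mu(0)=1+(mh-t)\mathbb E\ell^2-a\,\mathbb E[s\ell]+O(h^2)\le1-c_1\eta h/16.$$
Thus $t$ decreases and $a$ moves by $O(h^2)$ per step. For small $c_0$, the iterates remain in this region for $\lfloor c_0/h^2\rfloor$ steps. This proves (T1).

For every prior, Hölder's inequality and the Gram condition give
$$\sqrt{\mathcal E(\mu)}\ge\tfrac12\|\Delta\|_1\ge\frac{\|\Delta\|_2^3}{2\|\Delta\|_4^2}\ge c\big(|mh-t|+h|a|\big).$$
This proves (T2). The moment bounds give (T3). ∎

### B.1 Proof of Theorem 6

Choose a unit vector $x_0$ with $P_A(Ax_0\ne0)>0$. Place the atoms $0,+,-$ at $x_0,hx_0,-hx_0$, respectively. For an observation $(y,A)$, put
$$\lambda=\|Ax_0\|/\sigma_Y,\qquad U=\langle Ax_0,y\rangle/\sigma_Y^2.$$
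Let $\phi_0$ be the observation law of the zero vector. Under $\phi_0$ and given $A$, we have $U\sim\mathsf N(0,\lambda^2)$. The observation law of $tx_0$ has density $e^{tU-t^2\lambda^2/2}$ relative to $\phi_0$. Therefore
$$\frac\phi{\phi_0}=e^{-h^2\lambda^2/2}\cosh(hU),\qquad s=\tanh(hU),\qquad1+\ell=\frac{e^{U-(1-h^2)\lambda^2/2}}{\cosh(hU)}.$$

For $h\le1$, each of $\phi/\phi_0$, $|s|/h$ and $1+\ell$ is at most $e^{|U|}$, and $\lambda$ is bounded. By dominated convergence, the joint moments of $(s/h,\ell)$ under $\phi$ converge to those of $(U,\,e^{U-\lambda^2/2}-1)$ under $\phi_0$. These two variables are linearly independent, and their inner product is $\mathbb E\lambda^2>0$. So Lemma 11 applies.

Now apply Lemma 9 with $h=c/\log N$ or $h=c/\log(1/\varepsilon)$, for a small constant $c$. ∎

### B.2 Proof of Theorem 7

Write $d=4(n+1)$ and $h=2^{-n}$, and let pixels take values $\pm1$. Let $\mathcal X$ be the union of three classes of images.

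- **Classes $+$ and $-$.** In each block $i\le n$, exactly three pixels have a common sign $\sigma_i$. The class is the sign of $\prod_i\sigma_i$. The last block has two pixels of each sign.
- **Class $0$.** Each block $i\le n$ is constant with sign $\sigma_i$, and $\prod_i\sigma_i=1$. The last block is all $+1$.

Let $y_i$ be the value observed in block $i$, and let $\xi=\prod_{i\le n}y_i$. Let $\phi$ be the uniform law on masks and observed values.

For a uniformly random image from one class, the observed values are independent of the mask. Averaging $\prod_{i\le n}(1+\sigma_iy_i/2)$, or $\prod_{i\le n}(1+\sigma_iy_i)$, over the admissible signs shows that the observation laws of the classes are
$$\phi\,(1\pm h\xi)\qquad\text{and}\qquad\phi\,(1+\xi)(1+y_{n+1}).$$
Thus $s=h\xi$ and $\ell=\xi+y_{n+1}+\xi y_{n+1}$. The Gram matrix of $(s/h,\ell)$ is $\begin{pmatrix}1&1\\1&3\end{pmatrix}$, so Lemma 11 applies to this three-point channel. Take $P^\star$ and $\pi^{(0)}$ uniform within each class, with the class weights from that lemma.

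If $\mu$ is uniform within classes, then $p/Q\mu$ depends only on $(\xi,y_{n+1})$. The law of this pair, given a single image, depends only on the class of that image. Hence $g_\mu$ is constant on classes, and exact EM on images agrees with exact EM for the three-point channel.

Let $\mathcal L$ be class 0. The two heavy classes have equal size, so (T1) holds for the images. Condition (T2) holds for $\nu_0,\dots,\nu_{K_0}$ by Lemma 11. If $\mu$ is any prior with $\mu(\mathcal L)=0$, whether or not it is uniform within classes, then $y_{n+1}$ has mean $0$ under $Q\mu$ and mean $mh$ under $p$. So $\mathcal E(\mu)\ge m^2h^2/4$, which completes (T2).

Finally, $|\mathcal X|\le16^{n+1}$ and $Q(\cdot|x)\le2^{n+1}\phi$, which gives (T3). The theorem follows from Lemma 9(b) with $v=4^{-n}$ and $\gamma=c\,2^{-n}$. ∎
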